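\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fb}{\mathcal{F}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sc}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
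\newcommand{\zero}{\mathbf{0}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\Sigmab}{\boldsymbol{\Sigma_\xi}}

\title{A Short Proof of Asymptotic Normality\\ for Count Network Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Armillotta and Fokianos (2024) states that the quasi maximum likelihood estimator of a linear Poisson network autoregression is consistent and asymptotically normal when the numbers of nodes and of time points both diverge. We derive it from one covariance bound, one algebraic identity for the score, and the martingale central limit theorem. Near epoch dependence, mixingales and third derivatives are not needed. The proof also removes the mixing assumption and the spectral assumptions on the network.
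\end{abstract}

\noindent\textbf{Keywords}: concavity, increasing dimension, monotone coupling, multivariate count time series, quasi-likelihood.\\[1ex]
\noindent\textbf{AMS 2020 subject classification:} 62M10

\tableofcontents

\section{Introduction}

Counts recorded over time at the nodes of a network form a multivariate series whose dimension $N$ often exceeds its length $T$. Inference for such data calls for limit theorems in which both quantities grow. The ergodic theorem does not supply them, because the process changes with $N$. \citet{af2024}, henceforth AF, introduced the Poisson network autoregression (PNAR) and studied its quasi maximum likelihood estimator (QMLE) in this regime. The purpose of this note is to give a short proof of their main result, Theorem~3, on the linear PNAR(1) model.

\subsection{Related work}

A Poisson autoregression can be generated by evaluating unit-rate Poisson processes at the current intensities. This representation underlies the stability results of \citet{fok2009} and \citet{dft2012}, and the copula model of \citet{fok2020}. \citet{dt2019} combined it with the theory of iterated random maps \citep{wushao2004} to obtain sharp stationarity conditions in fixed dimension. Recently, \citet{khabou2026} used shared Poisson processes to compare an autoregression on a block model with its mean-field limit.

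\subsection{Network time series}

Inference with diverging $N$ and $T$ was developed by \citet{zhu2017} for least squares and continuous responses. For counts, AF assume that the errors are $\alpha$-mixing, uniformly in $N$. They then establish near epoch dependence and apply the mixingale law of large numbers of \citet{and1988}, separately for the Hessian, the conditional information and the third derivatives. Bounds on powers of the weight matrix and a Taylor expansion complete their argument. The nonlinear theory of \citet{af2023} also rests on mixing and on third derivatives.

A different route is taken by \citet{panpan2024b}, who apply the limit theorems for random fields of \citet{panpan2024a} to a threshold model. They assume conditionally independent nodes, weak dependence of the observed field, decaying network weights and $N=o(T)$, so their result does not contain that of AF.

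\subsection{Our contribution}

The proof has three steps.
\begin{enumerate}
\item We restart the process from zero. Comparison with the stationary process gives a law of large numbers in time for each \emph{pair} of nodes, at a rate that does not depend on the pair, the network or the copula.
\item We sum over pairs. The diagonal pairs give the Hessian. All pairs together give the conditional information, by dominated convergence.
\item The regressors divided by the intensity are bounded. An exact identity for the score then yields existence, consistency and asymptotic normality.
\end{enumerate}
Nothing is quoted from AF in the proof, and stationarity and moment bounds are derived here. The only external result beyond elementary probability is the martingale central limit theorem, which we apply as AF do.

The individual tools are known. The monotone construction of a stationary process goes back to \citet{loynes1962}, and bounding covariances through a coupling is standard; see \citet{wushao2004}. Boundedness of the normalized regressors is familiar from ARCH models \citep{jr2004}. Locating the estimator by concavity follows \citet{fk1985}, and the two-sided matrix comparison in step~3 is in the spirit of self-concordant analysis \citep{bach2010}. What we add is the reduction to pairs of nodes, which lets these tools work uniformly in $N$.

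\subsection{Outline}

Section~\ref{sec:model} defines the model. Section~\ref{sec:inf} states the theorem and compares its hypotheses with those of AF. Their Assumption B2.2 and their closed form for the limiting Hessian both need correction, as explained there. The complete proof occupies Appendices~\ref{pf:stab}--\ref{pf:main}. Higher order and log-linear models are not treated.

\paragraph{Notation:} The symbol $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|X\|_r=(\E|X|^r)^{1/r}$. Inequalities between vectors are componentwise. For symmetric matrices, $\A\preceq\B$ means that $\B-\A$ is positive semidefinite. Constants $C$ and $C_r$ may change from line to line, and depend only on the true parameter and on $r$. Limits are taken as $N\to\infty$ and $T=T_N\to\infty$, with no restriction on the relative rates. Statements of AF are numbered as in the arXiv version dated 16 November 2023.

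\section{Stability results for the linear PNAR(1) model}\label{sec:model}

Let $\W$ be a non-random $N\times N$ matrix with non-negative entries and unit row sums, and let $\w_i^\top$ be its $i$-th row. The main example is an adjacency matrix with zero diagonal whose $i$-th row is divided by the out-degree $n_i$. Let $\Pib_t=(\Pi_{1,t},\dots,\Pi_{N,t})$, $t\in\Z$, be independent and identically distributed vectors of unit-rate Poisson processes. The components of $\Pib_t$ may be dependent in any way. The model is
\begin{equation}\label{model}
Y_{i,t}=\Pi_{i,t}(\lambda_{i,t}),\qquad
\lambdab_t=\beta_0\one+\G\Y_{t-1},\qquad \G=\beta_1\W+\beta_2\mathbf{I}_N .
\end{equation}
The data generating process of AF (Section~2.1) is the case in which the $l$-th waiting time of $\Pi_{i,t}$ is $-\log U_{i,l}$, where the vectors $(U_{1,l},\dots,U_{N,l})$, $l\ge1$, are independent draws from a copula. A solution of \eqref{model} is always required to have $\Pib_t$ independent of $(\Y_s,\Pib_s)_{s<t}$.

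Throughout, the true parameter $\thetab_0=(\beta_0,\beta_1,\beta_2)^\top$ has positive components and $d=\beta_1+\beta_2<1$. Put $\mu=\beta_0/(1-d)$, $\xib_t=\Y_t-\lambdab_t$ and $\Fb_t=\sigma(\Pib_s:s\le t)$. Note that $\G^k$ has non-negative entries and row sums $d^k$.

Let $\{\Y'_t:t\ge0\}$ follow \eqref{model} with the same Poisson processes, starting from $\Y'_0=\zero$. A prime marks any quantity computed from this restarted process.

\begin{proposition}\label{prop:stab}
For every $N$, model \eqref{model} has a unique stationary solution. It is adapted to $\{\Fb_t\}$, with $\E Y_{i,t}=\mu$ and $\|\lambda_{i,t}\|_r\le\|Y_{i,t}\|_r\le C_r$ for all $r\ge1$. The restarted process is independent of $\Fb_0$ and satisfies
\begin{equation}\label{gap}
\Y'_{t-1}\le\Y_{t-1},\qquad \E(\lambda_{i,t}-\lambda'_{i,t})=\mu d^t,\qquad t\ge1 .
\end{equation}
\end{proposition}

Stationarity and the moment bounds are known; see \citet{dt2019} and Section~2.2 of AF. From now on $\Y_t$ is the stationary solution. Its law given $\Fb_{t-1}$ depends only on $\Y_{t-1}$, so conditioning on past counts, as AF do, gives the same conditional moments.

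\section{Quasi-likelihood inference for increasing network size}\label{sec:inf}

Set $\x_{i,t}=(1,\w_i^\top\Y_{t-1},Y_{i,t-1})^\top$, so that $\lambda_{i,t}=\thetab_0^\top\x_{i,t}$. The quasi log-likelihood and its score are
\[
l_{NT}(\thetab)=\sum_{i,t}\bigl(Y_{i,t}\log(\thetab^\top\x_{i,t})-\thetab^\top\x_{i,t}\bigr),\qquad
\Sc_{NT}(\thetab)=\sum_{i,t}\Bigl(\frac{Y_{i,t}}{\thetab^\top\x_{i,t}}-1\Bigr)\x_{i,t},
\]
where node indices run over $1,\dots,N$ and $t$ runs over $1,\dots,T$. Define $\z_{i,t}=\x_{i,t}/\lambda_{i,t}$ and $K=1/\min(\beta_0,\beta_1,\beta_2)$. Then
\begin{equation}\label{bounded}
|\x|\le K\thetab_0^\top\x\quad\text{for all }\x\ge\zero,\qquad\text{and hence}\qquad|\z_{i,t}|\le K .
\end{equation}
Node $i$ contributes $\zetab_{i,t}=\z_{i,t}\xi_{i,t}$ to the score at $\thetab_0$. Write $\s_{Nt}=\sum_i\zetab_{i,t}$ and $\Sc_{NT}=\Sc_{NT}(\thetab_0)=\sum_t\s_{Nt}$. The central objects of the proof are the $3\times3$ matrices
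\begin{equation}\label{Q}
\Q_{ij,t}=\E(\zetab_{i,t}\zetab_{j,t}^\top\mid\Fb_{t-1})
=\z_{i,t}\z_{j,t}^\top\,\Cov(Y_{i,t},Y_{j,t}\mid\Fb_{t-1}).
\end{equation}
At $\thetab_0$, the negative Hessian, the conditional information and their expectations per unit of time are
\begin{align*}
\Hb_{NT}&=\sum_{i,t}Y_{i,t}\z_{i,t}\z_{i,t}^\top, & \B_{NT}&=\sum_{i,j,t}\Q_{ij,t},\\
\Hb_N&=\sum_i\E\Q_{ii,t}, & \B_N&=\sum_{i,j}\E\Q_{ij,t}.
\end{align*}
These coincide with the matrices that AF denote by the same symbols.

\subsection{Linear model inference}

We use three conditions.
\begin{enumerate}[label=A\arabic*]
\item There is a summable sequence $\{\varphi_h\}_{h\ge0}$, not depending on $N$, such that almost surely $|\mathrm{Corr}(Y_{i,t},Y_{j,t}\mid\Fb_{t-1})|\le\varphi_{|i-j|}$ for all $i,j$.
\item $\sup_N N^{-2}\E(\etab^\top\s_{Nt})^4<\infty$ for every $\etab\in\R^3$.
\item $\liminf_{N\to\infty}\lambda_{\min}(N^{-1}\Hb_N)>0$.
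\end{enumerate}
Condition A1 is Assumption B4 of AF, without monotonicity of $\varphi_h$. Condition A2 is the fourth moment hypothesis of their Lemma~2, with the uniformity in $N$ written out as in their Proposition S-2. Condition A3 holds whenever $\lim N^{-1}\Hb_N$ exists and is invertible. The first lemma needs none of these conditions.

\begin{lemma}\label{lem:pair}
Let $\bar\Q_{ij}=T^{-1}\sum_t(\Q_{ij,t}-\E\Q_{ij,t})$. Then $\|\bar\Q_{ij}\|_2\le CT^{-1/2}$ for all $N$, $T$, $i$ and $j$.
\end{lemma}

\begin{lemma}\label{lem:limits}
Under A1--A2, the matrices $N^{-1}\Hb_N$ and $N^{-1}\B_N$ are bounded, and
\begin{enumerate}
\item $(NT)^{-1}\Hb_{NT}-N^{-1}\Hb_N\xrightarrow{p}\zero$,
\item $(NT)^{-1}\B_{NT}-N^{-1}\B_N\xrightarrow{p}\zero$,
\item $(NT)^{-1/2}\Sc_{NT}\xrightarrow{d}N(\zero,\B)$ along any subsequence on which $N^{-1}\B_N\to\B$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
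Let $\thetab_0$ be an interior point of $\boldsymbol\Theta\subset[0,\infty)^3$ with $\beta_1+\beta_2<1$, and let A1--A3 hold for model \eqref{model}. There is a fixed $\delta>0$ such that, with probability tending to one, $\Sc_{NT}(\thetab)=\zero$ has exactly one solution $\hat\thetab$ in $\{\thetab:|\thetab-\thetab_0|<\delta\}$, and this solution is the unique maximizer of $l_{NT}$ over $\boldsymbol\Theta$. Moreover, $\hat\thetab\xrightarrow{p}\thetab_0$. If $N^{-1}\Hb_N\to\Hb$ and $N^{-1}\B_N\to\B$, then
\begin{equation}\label{clt}
\sqrt{NT}\,(\hat\thetab-\thetab_0)\xrightarrow{d}N(\zero,\Hb^{-1}\B\Hb^{-1}).
\end{equation}
Whether or not these limits exist, with $\mathbf{V}_N=N\Hb_N^{-1}\B_N\Hb_N^{-1}$ and for every $\etab\in\R^3$,
\begin{equation}\label{cf}
\E\exp\bigl(\mathrm{i}\sqrt{NT}\,\etab^\top(\hat\thetab-\thetab_0)\bigr)-\exp\bigl(-\etab^\top\mathbf{V}_N\etab/2\bigr)\to0 .
\end{equation}
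\end{theorem}

\begin{rem}
The proof uses $T\to\infty$ but never $N\to\infty$. It therefore also covers a fixed network, for which A1 and A2 are automatic.
\end{rem}

\subsection{Further discussion}

\paragraph{Relation to Theorem 3 of AF:} That theorem asserts the existence, local uniqueness and consistency of $\hat\thetab$, together with \eqref{clt}, where $\Hb=\lim N^{-1}\Hb_N$ is nonsingular and $\B=\lim N^{-1}\B_N$. Its hypotheses include A1 and A2, and its limit law is defined only if A3 holds. So Theorem~\ref{thm:main} gives all of its conclusions. We do not use compactness of $\boldsymbol\Theta$, the mixing condition B1, the network condition B2, or the limits assumed in B3 and B3$'$.

\paragraph{The limiting matrices:} In their Lemmas 1--2, AF use B2, B3 and B3$'$ to obtain closed forms for $\Hb$ and $\B$, and they state that $\Hb$ is nonsingular. We do not reproduce that step, for the following reasons. Let $\Sigmab$ be the matrix with entries $\E|\xi_{i,t}\xi_{j,t}|$, as in AF.

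\begin{proposition}\label{prop:hyp}
For model \eqref{model}:
\begin{enumerate}
\item $\lambda_{\max}(\Sigmab)\ge\beta_0^2e^{-2\beta_0}N$.
\item If $N^{-1}\Hb_N\to\Hb$ and the first column of $\Hb$ is a multiple of $(1,\mu,\mu)^\top$, then $\Hb$ is singular.
\item Suppose that the averages over $i$ of $\E[1/\lambda_{i,t}]$, $\E[(\w_i^\top\Y_{t-1}-\mu)^2/\lambda_{i,t}]$ and $\E[(Y_{i,t-1}-\mu)^2/\lambda_{i,t}]$ converge, as B3 requires. Then $N^{-1}\Hb_N$ converges.
\end{enumerate}
\end{proposition}

Assumption B2.2 asks that $\lambda_{\max}(\Sigmab)$ grow at most like a power of $\log N$. By part~(1) it never holds as printed. Our proof makes no use of this, and Theorem~\ref{thm:main} applies however B2 is amended. The closed form for $\Hb$ in Lemma~1 of AF has a first column as in part~(2), so it cannot be a nonsingular limit of $N^{-1}\Hb_N$. The matrices in \eqref{clt} must therefore be read as the limits themselves. This is also how \citet[H3.1--H3.2]{af2023} formulate their theory, assuming that both limits exist and that $\Hb$ is positive definite. Part~(3) recovers the existence of $\Hb$ from B3 alone, and \eqref{cf} requires neither limit.

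The next example shows that A1--A3 can be met, and that invertibility is a real restriction on the network.

\begin{ex}\label{ex}
Let the components of $\Pib_t$ be independent and let $\W$ be a row-normalized adjacency matrix. Then A1 and A2 hold. If $\liminf N^{-1}\sum_i n_i^{-1}>0$, for instance if the average out-degree is bounded, then A3 holds too. On the complete graph A3 fails, although this graph satisfies B2 once $\Sigmab$ is replaced by $(|\E\xi_{i,t}\xi_{j,t}|)_{i,j}=\mu\mathbf{I}_N$.
\end{ex}

\appendix
\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

We repeatedly use the following fact. If $0\le a\le b$ are $\Fb_{t-1}$-measurable, then $\Pi_{i,t}(b)-\Pi_{i,t}(a)$ is Poisson with mean $b-a$, conditionally on $\Fb_{t-1}$.

\subsection{Proof of Proposition~\ref{prop:stab}}\label{pf:stab}

Let $\Y^s_t$, $t\ge s$, follow \eqref{model} from $\Y^s_s=\zero$. Taking expectations gives $\E\Y^s_t=\mu(1-d^{t-s})\one$. The map $\Y_{t-1}\mapsto\Y_t$ is non-decreasing, so $\Y^s_t$ increases as $s\downarrow-\infty$ to a limit $\Y_t$ with mean $\mu\one$. A convergent sequence of integer vectors is eventually constant, so $\Y_t$ satisfies \eqref{model}. It is a fixed function of $(\Pib_t,\Pib_{t-1},\dots)$, hence adapted and stationary. Since $\Y'_t=\Y^0_t$ depends only on $\Pib_1,\dots,\Pib_t$, the claims about the restarted process follow.

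Any stationary solution $\tilde\Y_t$ satisfies $\tilde\Y_t\ge\Y^s_t$ and $\E(\tilde\Y_t-\Y^s_t\mid\tilde\Y_s)=\G^{t-s}\tilde\Y_s$. Thus $\mathrm{P}(\tilde\Y_t\ne\Y^s_t)\le\E\min(1,Nd^{t-s}|\tilde\Y_0|)\to0$ as $s\to-\infty$, which gives uniqueness.

Iterating $\Y_t-\mu\one=\G(\Y_{t-1}-\mu\one)+\xib_t$ gives $\Y_t=\mu\one+\sum_{k\ge0}\G^k\xib_{t-k}$ in $L^1$. Put $m_r=\max_i\|Y_{i,t}\|_r$. Jensen's inequality gives $\|\lambda_{i,t}\|_r\le\|Y_{i,t}\|_r$. For integer $r$, the Poisson central moment of order $2r$ is a polynomial of degree $r$ in the mean. By Minkowski's inequality,
\[
m_{2r}\le\mu+(1-d)^{-1}\max_i\|\xi_{i,t}\|_{2r}\le C_r(1+m_r)^{1/2}.
\]
Starting from $m_1=\mu$, this bounds all moments. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

Fix $t\ge1$ and omit it from the subscripts. Let $\Delta_i=\lambda_i-\lambda'_i\in[0,\lambda_i]$. Since $\x_i-\x'_i\ge\zero$, inequality \eqref{bounded} gives
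\[
\lambda_i|\z_i-\z'_i|=|\x_i-\x'_i-\Delta_i\z'_i|\le2K\Delta_i .
\]
Given $\Fb_{t-1}$, the variables $\xi_i$ and $\xi_i-\xi'_i$ are centered, with variances $\lambda_i$ and $\Delta_i$. From $\zetab_i-\zetab'_i=(\z_i-\z'_i)\xi_i+\z'_i(\xi_i-\xi'_i)$ we obtain
\[
\E\bigl(|\zetab_i-\zetab'_i|^2\mid\Fb_{t-1}\bigr)^{1/2}
\le\frac{2K\Delta_i}{\sqrt{\lambda_i}}+K\sqrt{\Delta_i}\le3K\sqrt{\Delta_i}.
\]
The conditional $L^2$ norms of $\zetab_i$ and $\zetab'_i$ are at most $K\sqrt{\lambda_i}$. The conditional Cauchy--Schwarz inequality therefore yields
\[
|\Q_{ij}|\le K^2\sqrt{\lambda_i\lambda_j},\qquad
|\Q_{ij}-\Q'_{ij}|\le3K^2\bigl(\sqrt{\Delta_i\lambda_j}+\sqrt{\lambda_i\Delta_j}\bigr).
\]
By H\"older's inequality and Proposition~\ref{prop:stab}, $\|\sqrt{\Delta_i\lambda_j}\|_{4/3}\le(\E\Delta_i)^{1/2}\|\lambda_j\|_2^{1/2}\le Cd^{t/2}$. Hence $\|\Q_{ij}\|_4\le C$ and $\|\Q_{ij}-\Q'_{ij}\|_{4/3}\le Cd^{t/2}$.

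Now let $q_t$ be a fixed entry of $\Q_{ij,t}$. It is a fixed function of $\Y_{t-1}$, and $q'_t$ is the same function of $\Y'_{t-1}$. So $\{q_t\}$ is stationary, $q_1$ is $\Fb_0$-measurable, and $q'_t$ is independent of $\Fb_0$. It follows that
\[
|\Cov(q_1,q_t)|=|\Cov(q_1,q_t-q'_t)|\le2\|q_1\|_4\|q_t-q'_t\|_{4/3}\le Cd^{t/2}.
\]
Summing over lags gives $\Var(T^{-1}\sum_tq_t)\le C/T$. \qed

\subsection{Proof of Lemma~\ref{lem:limits}}

By \eqref{bounded}, \eqref{Q}, A1 and $\E\sqrt{\lambda_{i,t}\lambda_{j,t}}\le\mu$,
\begin{equation}\label{dom}
\E|\Q_{ij,t}|\le K^2\mu\,\varphi_{|i-j|}.
\end{equation}
This shows that $N^{-1}\Hb_N$ and $N^{-1}\B_N$ are bounded.

\subsubsection{Proof of (1)}
Since $\Q_{ii,t}=\lambda_{i,t}\z_{i,t}\z_{i,t}^\top$,
\[
\frac{\Hb_{NT}}{NT}-\frac{\Hb_N}{N}
=\frac1N\sum_i\Bigl(\bar\Q_{ii}+\frac1T\sum_t\xi_{i,t}\z_{i,t}\z_{i,t}^\top\Bigr).
\]
The terms $\xi_{i,t}\z_{i,t}\z_{i,t}^\top$ are martingale differences in $t$ with $L^2$ norm at most $K^2\sqrt\mu$. Together with Lemma~\ref{lem:pair}, this bounds the $L^2$ norm of each bracket by $CT^{-1/2}$. \qed

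\subsubsection{Proof of (2)}
Lemma~\ref{lem:pair} and \eqref{dom} give
\[
\E\Bigl|\frac{\B_{NT}}{NT}-\frac{\B_N}{N}\Bigr|
\le\frac1N\sum_{i,j}\E|\bar\Q_{ij}|
\le C\sum_{h\ge0}\min(T^{-1/2},\varphi_h).
\]
The last sum does not involve $N$ and tends to zero by dominated convergence. \qed

\subsubsection{Proof of (3)}
We use the martingale central limit theorem \citep[Thm.~35.12]{bill1995} in Lyapunov's form. For each $n$, let $\{X_{nt}\}$ be a finite sequence of martingale differences for a filtration $\{\mathcal{G}_{nt}\}$. If $\sum_t\E(X_{nt}^2\mid\mathcal{G}_{n,t-1})$ converges in probability to a constant $\sigma^2>0$ and $\sum_t\E X_{nt}^4\to0$, then $\sum_tX_{nt}\xrightarrow{d}N(0,\sigma^2)$.

Take $X_{Nt}=(NT)^{-1/2}\etab^\top\s_{Nt}$. By part~(2), the sum of the conditional variances converges in probability to $\sigma^2=\etab^\top\B\etab$. By A2, $\sum_t\E X_{Nt}^4=O(1/T)$. So the theorem applies when $\sigma^2>0$. When $\sigma^2=0$, we have $\E(\sum_tX_{Nt})^2=N^{-1}\etab^\top\B_N\etab\to0$. The Cram\'er--Wold device finishes the proof. \qed

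\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Choose $0<\delta\le1/(2K)$ so that the closed ball of radius $\delta$ about $\thetab_0$ lies in $\boldsymbol\Theta$. Let $|\ub|\le\delta$. Since $(\thetab_0+\ub)^\top\x_{i,t}=\lambda_{i,t}(1+\z_{i,t}^\top\ub)$ and $1/(1+a)=1-a/(1+a)$, we have the exact identity
\begin{equation}\label{identity}
\Sc_{NT}(\thetab_0+\ub)=\Sc_{NT}-\A(\ub)\ub,\qquad
\A(\ub)=\sum_{i,t}\frac{Y_{i,t}\z_{i,t}\z_{i,t}^\top}{1+\z_{i,t}^\top\ub}.
\end{equation}
Because $|\z_{i,t}^\top\ub|\le K|\ub|\le1/2$, comparison term by term gives
\begin{equation}\label{sandwich}
\frac23\Hb_{NT}\preceq\frac{\Hb_{NT}}{1+K|\ub|}\preceq\A(\ub)\preceq\frac{\Hb_{NT}}{1-K|\ub|}.
\end{equation}

\emph{Existence and uniqueness.} Let $R=\frac32|\Sc_{NT}|/\lambda_{\min}(\Hb_{NT})$, with $R=\infty$ if $\Hb_{NT}$ is singular. We have $\E|\Sc_{NT}|^2=T\,\mathrm{tr}\,\B_N=O(NT)$, so Lemma~\ref{lem:limits}(1) and A3 give $R\xrightarrow{p}0$. Work on the event $\{R<\delta\}$; outside it, $\hat\thetab$ may be defined arbitrarily. By \eqref{identity} and \eqref{sandwich},
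\begin{equation}\label{radial}
\ub^\top\Sc_{NT}(\thetab_0+\ub)\le|\ub||\Sc_{NT}|-\tfrac23\lambda_{\min}(\Hb_{NT})|\ub|^2<0
\qquad\text{for }R<|\ub|\le\delta .
\end{equation}
The left side is $|\ub|$ times the outward radial derivative of $l_{NT}$. Hence the maximum of $l_{NT}$ over the closed ball is attained at a point $\hat\thetab=\thetab_0+\hat\ub$ with $|\hat\ub|\le R$. This point is interior, so it is a root of the score, and it is consistent.

The function $l_{NT}:[0,\infty)^3\to[-\infty,\infty)$ is concave, with the convention $0\log0=0$. It is strictly concave on the ball, because its Hessian $-\sum_{i,t}Y_{i,t}\x_{i,t}\x_{i,t}^\top/(\thetab^\top\x_{i,t})^2$ has the same null space as $\Hb_{NT}$. So $\hat\thetab$ is the only root in the ball and the only maximizer over $\boldsymbol\Theta$.

\emph{Asymptotic normality.} Consider any subsequence on which $N^{-1}\Hb_N\to\Hb$ and $N^{-1}\B_N\to\B$. The matrix $\Hb$ is invertible by A3. Since $\hat\ub\xrightarrow{p}\zero$, \eqref{sandwich} and Lemma~\ref{lem:limits}(1) show that $(NT)^{-1}\A(\hat\ub)\xrightarrow{p}\Hb$. By \eqref{identity},
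\[
\sqrt{NT}\,\hat\ub=\Bigl(\frac{\A(\hat\ub)}{NT}\Bigr)^{-1}\frac{\Sc_{NT}}{\sqrt{NT}}
\]
on $\{R<\delta\}$, and \eqref{clt} follows from Lemma~\ref{lem:limits}(3) and Slutsky's lemma. Finally, $N^{-1}\Hb_N$ and $N^{-1}\B_N$ are bounded, so every subsequence has a further subsequence of this kind. Along it $\mathbf{V}_N\to\Hb^{-1}\B\Hb^{-1}$, which proves \eqref{cf}. \qed

\subsection{Proof of Proposition~\ref{prop:hyp}}

This subsection and the next play no part in the proof of Theorem~\ref{thm:main}.

(1) The process $a\mapsto|\Pi_{i,t}(a)-a|$ is a submartingale independent of $\lambda_{i,t}\ge\beta_0$. Hence $\E|\xi_{i,t}|\ge\E|\Pi_{i,t}(\beta_0)-\beta_0|\ge\beta_0e^{-\beta_0}$, and
\[
\lambda_{\max}(\Sigmab)\ge N^{-1}\one^\top\Sigmab\one=N^{-1}\E\Bigl(\sum_i|\xi_{i,t}|\Bigr)^2\ge\beta_0^2e^{-2\beta_0}N .
\]

(2) Since $\x_{i,t}^\top\thetab_0=\lambda_{i,t}$, we have $N^{-1}\Hb_N\thetab_0=N^{-1}\sum_i\E\x_{i,t}=(1,\mu,\mu)^\top$. Let $\mathbf{e}=(1,0,0)^\top$. If $\Hb\mathbf{e}=c(1,\mu,\mu)^\top$, then $\Hb(\mathbf{e}-c\thetab_0)=\zero$, and $\mathbf{e}-c\thetab_0\ne\zero$ because $\beta_1>0$.

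(3) Put $\tilde\x_{i,t}=\x_{i,t}-(0,\mu,\mu)^\top$, which is a fixed invertible linear transform of $\x_{i,t}$. It suffices to show that $\mathbf{M}_N=N^{-1}\sum_i\E(\tilde\x_{i,t}\tilde\x_{i,t}^\top/\lambda_{i,t})$ converges. Its diagonal converges by hypothesis. From $\lambda_{i,t}=(\mu,\beta_1,\beta_2)\tilde\x_{i,t}$ we get $\mathbf{M}_N(\mu,\beta_1,\beta_2)^\top=\mathbf{e}$. In terms of the entries $M_{kl}$ of $\mathbf{M}_N$, this reads
\[
\begin{pmatrix}\beta_1&\beta_2&0\\ \mu&0&\beta_2\\ 0&\mu&\beta_1\end{pmatrix}
\begin{pmatrix}M_{12}\\M_{13}\\M_{23}\end{pmatrix}
=\begin{pmatrix}1-\mu M_{11}\\-\beta_1M_{22}\\-\beta_2M_{33}\end{pmatrix}.
\]
The determinant is $-2\mu\beta_1\beta_2\ne0$, so the off-diagonal entries converge too. \qed

\subsection{Details for Example~\ref{ex}}

Condition A1 holds with $\varphi_0=1$ and $\varphi_h=0$ for $h\ge1$. Let $\etab=(\eta_0,\eta_1,\eta_2)^\top$ be a unit vector. The variables $a_i=\etab^\top\zetab_{i,t}$ are conditionally independent and centered, so $\E(\sum_ia_i)^4\le3\sum_{i,j}\E a_i^2a_j^2\le CN^2$. This is A2.

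For A3, put $v_i=\etab^\top\x_{i,t}$. Then
\[
\E v_i^2\ge(\E v_i)^2+\E\,\Var(v_i\mid\Fb_{t-2})
=(\eta_0+\mu\eta_1+\mu\eta_2)^2+\mu(\eta_1^2/n_i+\eta_2^2).
\]
If $\liminf N^{-1}\sum_in_i^{-1}>0$, then $N^{-1}\sum_i\E v_i^2$ is bounded away from zero for large $N$, uniformly in $\etab$. Condition A3 now follows from the Cauchy--Schwarz inequality:
\[
\Bigl(\frac1N\sum_i\E v_i^2\Bigr)^2
\le\frac{\etab^\top\Hb_N\etab}{N}\cdot\frac1N\sum_i\E(\lambda_{i,t}v_i^2)
\le C\,\frac{\etab^\top\Hb_N\etab}{N}.
\]

On the complete graph with $N\ge3$, the matrix $\W$ is symmetric, irreducible and aperiodic, with uniform stationary distribution and $\lambda_{\max}(\W+\W^\top)=2$. This gives the amended B2. The matrix $\G$ is symmetric with spectral norm $d$, and the $\xi_{i,t}$ are uncorrelated with variance $\mu$. For $\etab=(-\mu,1,0)^\top$, the series in Appendix~\ref{pf:stab} gives
\[
\frac{\etab^\top\Hb_N\etab}{N}\le\frac{\Var(\w_1^\top\Y_t)}{\beta_0}
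=\frac{\mu}{\beta_0}\sum_{k\ge0}|\G^k\w_1|^2\le\frac{\mu}{\beta_0(1-d^2)(N-1)},
\]
so A3 fails. \qed

\end{document}
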